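# When FedAvg Beats Centralized Training: Exact Generalization Error for a Single Hidden Layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the exact high-dimensional test error of FedAvg when each of $K$ clients trains to convergence on the same $n$ samples in every round and the model has $p\asymp n$ parameters. The clients may have arbitrary label distributions with bounded moments. The result covers a single hidden layer network in the lazy regime, where $p=md$, for any width $m$ polynomial in the input dimension $d$. For $p<nK$, FedAvg converges at a dimension-free linear rate. If the clients share an input distribution, its excess risk is then $p/(nK-p)$ times the average test loss that a client reaches by fine-tuning the best global model on $(nK-p)/(K-1)$ of its own samples. Centralized least squares obeys the same formula without the fine-tuning. Hence FedAvg beats centralized training exactly when fine-tuning helps, and by the same factor, which can be unbounded. With noisy labels, the error diverges at two widths, $m=n/d$ and $m=nK/d$.

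## 1 Introduction

In FedAvg (McMahan et al., 2017), clients train a shared model on their own data and a server averages the results. For a network of width $m$, parameter counting gives two thresholds. One client can fit its data when $m>n/d$, and the federation can fit all the data when $m>nK/d$. Both appear in Anonymous (Lemma 4.3). That paper imposes constrained Polyak–Łojasiewicz (PL) conditions on the local and global losses, following Chatterjee (2022), and asks how $n$, $m$ and $K$ affect generalization.

**Convergence of FedAvg.** Guarantees for networks typically require a model large enough to fit the pooled data, together with limited local training (Song et al., 2023; Anonymous). With many small clients, however, each client overfits while the federation cannot. A global condition that forces zero training loss must then fail.

**Q1:** *Does FedAvg with fully trained clients converge quickly between the two thresholds?*

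**Generalization of FedAvg.** Rademacher and stability bounds cannot tell whether FedAvg is better or worse than training on pooled data. Exact formulas are known for one round (Dobriban & Sheng, 2021), for fresh Gaussian samples in each round (Ju et al., 2024), and for related estimators with infinitely many tasks (Bai et al., 2021). To our knowledge, none covers repeated rounds on fixed data with finitely many clients.

**Q2:** *What exactly is the test error of FedAvg, and when is it smaller than that of centralized training?*

**Contributions.**

➤ **Answer to Q1:** For $p<nK$, FedAvg converges in $\mathcal O(\log(1/\epsilon))$ rounds, even when the condition number of the features diverges (Theorem 3.1). A single hidden layer network satisfies our assumptions at every polynomial width (Theorem 4.2).

➤ **Answer to Q2:** We find the test error at every round, under both covariate shift and label heterogeneity (Theorem 5.1). For a shared input distribution, the limit obeys the product law stated in the abstract (Theorem 5.2). This gives two peaks in the width (Corollary 5.3), and a network example where heterogeneity harms centralized training but leaves FedAvg unaffected (Corollary 5.4).

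## 2 Algorithm and Assumptions

Client $k\in[K]$ holds $n$ i.i.d. samples $(\phi,y)\sim\mathcal D_k$ with $\phi\in\mathbb R^p$, stacked as $(X_k,y_k)$. Clients are independent. The training loss is $\Phi_k(w)=\|y_k-X_kw\|^2/n$.

Let $\Sigma_k=\mathbb E\phi\phi^\top$ and $\theta_k=\Sigma_k^{-1}\mathbb E[y\phi]$, and write $\langle a,b\rangle_k=a^\top\Sigma_kb$. The test losses are
$$\mathcal L_k(w)=\mathbb E(y-w^\top\phi)^2=\nu_k^2+\|w-\theta_k\|_k^2,\qquad \mathcal L=\frac1K\sum_k\mathcal L_k .$$
Here $\nu_k^2$ contains both noise and approximation error. Let $w^*$ minimize $\mathcal L$, and let $\mathcal E(w)=\mathcal L(w)-\mathcal L(w^*)$ be the excess risk.

**Algorithm 1.** Fix $\mu\ge0$ and set $w^0=0$. In round $r=0,1,\dots$:

1. Client $k$ runs gradient descent on $\Phi_k(w)+\mu\|w-w^r\|^2$ from $w^r$ to convergence, obtaining
$$w_k^r=w^r+X_k^\top(X_kX_k^\top+n\mu I)^+(y_k-X_kw^r).\tag{1}$$
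2. The server sets $w^{r+1}=\frac1K\sum_kw_k^r$.

The case $\mu=0$ is FedAvg with unlimited local steps, and $\mu>0$ is FedProx (Li et al., 2020). *Centralized training* returns the minimum-norm least-squares solution $w^{\rm cen}$ on the pooled data. This is also the limit of FedAvg with one local step.

Throughout, $K\ge2$ and $\mu$ are fixed, $n\to\infty$, and $p/n\to\gamma\in(0,\infty)$. We write $a\simeq b$ if $a-b\to0$ in probability. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

**Assumption 2.1.** *Let $z=\Sigma_k^{-1/2}\phi$. There are positive constants $c,C,\epsilon_0,C_q$ such that, for all $k,l$, all $q\ge2$, and all deterministic $u$ and $A$:*

1. *$\Sigma_k\succeq cI$, $\operatorname{tr}\Sigma_k\le Cp$ and $\Sigma_k\preceq C\Sigma_l$;*
2. *$\|y\|_{L^q}\le C_q$ and $\|u^\top z\|_{L^q}\le C_q\|u\|$;*
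3. *$\|z^\top Az-\operatorname{tr}A\|_{L^q}\le C_q\,p^{1-\epsilon_0}\|A\|$.*

**Remark 1.** The features need not have independent coordinates, and the labels need not follow any model. The matrices $\Sigma_k$ need not commute or have bounded norm.

## 3 Convergence Analysis

**Theorem 3.1.** *Under Assumption 2.1, the following hold w.o.p.*

*(a) If $\gamma<K$, the iterates have a limit $w^\infty$, and $\|w^R-w^\infty\|\le(1-c_0)^R\|w^\infty\|$ with $c_0>0$ independent of $n$.*

*(b) If $\gamma>K$, they converge to $w^\infty=w^{\rm cen}$, which has zero training loss.*

**Essence of the proof.** When $p<nK$, no nonzero family of local models can both nearly agree and nearly vanish on the local data. A uniform version of this fact makes each round a contraction. See Appendix D.

## 4 Assumption 2.1 for a Single Hidden Layer NN

Draw initial weights $\omega_j\sim\mathcal N(0,I_d/d)$ independently, and fix signs $v_j$. For $w=(w_{(1)},\dots,w_{(m)})\in\mathbb R^{md}$, consider the centered network with output scale $\beta$:
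$$f_w(x)=\beta\sum_{j=1}^mv_j\Big[\sigma\big((\omega_j+w_{(j)}/\beta)^\top x\big)-\sigma(\omega_j^\top x)\Big].$$

**Assumption 4.1.** *The activation $\sigma$ is smooth and not affine, and each of its derivatives of positive order is bounded; $\tanh$ is an example. Inputs are $\mathcal N(0,I_d)$. Each client has an arbitrary conditional law of $y$ given $x$, with $\|y\|_{L^q}\le C_q$ for all $q$.*

Let $\phi(x)=(v_j\sigma'(\omega_j^\top x)\,x)_{j\le m}$. Taylor's formula gives
$$|f_w(x)-w^\top\phi(x)|\le C\|w\|^2\|x\|^2/\beta,\qquad\|\nabla_wf_w(x)-\phi(x)\|\le C\|w\|\|x\|^2/\beta .$$
Fix the data, a small step size, $T$ local steps and $R$ rounds. By induction on the steps, the iterates and test losses of the network converge as $\beta\to\infty$ to those of the linear model with features $\phi$. Letting $T\to\infty$ then gives Algorithm 1. Our statements about the network refer to this lazy limit (Chizat et al., 2019).

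**Theorem 4.2.** *Suppose Assumption 4.1 holds and $d^{1/a}\le m\le d^a$ for a fixed $a\ge1$. With probability tending to one over the initialization, $\phi$ satisfies Assumption 2.1 with $p=md$.*

The proof is in Appendix E. All our results therefore apply to the network, with $\gamma=\lim md/n$.

## 5 Generalization Performance

One deterministic function encodes the whole learning curve. For $t\in[0,1]$ and $s_1,\dots,s_K>0$, put
$$Q_k=\Sigma_k(\Sigma_k+s_kI)^{-1},\qquad S_k=I-Q_k,\qquad H=t\Big(KI-t\sum_lS_l\Big)^{-1},$$
$$\Gamma_{kl}=\mathbf 1_{k=l}S_k+S_kHS_l,\qquad\bar w=H\sum_lQ_l\theta_l .$$
Choose the $s_k$ to solve
$$s_k=\mu+\tfrac1n\operatorname{tr}(\Sigma_k\Gamma_{kk}),\qquad k\in[K].\tag{2}$$
Let primes denote the same objects at a second value $t'$. Define $\rho_1,\dots,\rho_K$ by the linear system
$$\rho_k=\nu_k^2+\langle S_k(\bar w-\theta_k),S_k'(\bar w'-\theta_k)\rangle_k+\sum_l\frac{\rho_l}{ns_ls_l'}\operatorname{tr}(\Sigma_k\Gamma_{kl}\Sigma_l\Gamma_{lk}'),\tag{3}$$
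and set
$$\mathcal F_k(t,t')=\nu_k^2+\langle\bar w-\theta_k,\bar w'-\theta_k\rangle_k+\sum_l\frac{\rho_l}{ns_ls_l'}\operatorname{tr}(\Sigma_kHS_l\Sigma_lS_l'H').\tag{4}$$

**Theorem 5.1 (Exact test error).** *Suppose Assumption 2.1 holds, and either $\mu>0$ or $\gamma>1$. Fix $t,t'\in[0,1)$, allowing also the value $1$ if $\gamma<K$. For large $n$, (2) and (3) have unique solutions, and $\mathcal F_k$ is analytic near $(0,0)$. Moreover:*

*(a) For every fixed $R$,*
$$\mathcal L_k(w^R)\simeq\text{the coefficient of }(tt')^R\text{ in }\frac{\mathcal F_k(t,t')}{(1-t)(1-t')}.$$

*(b) If $\gamma<K$, then $\mathcal L_k(w^\infty)\simeq\mathcal F_k(1,1)$.*

Now suppose that $\Sigma_k=\Sigma$ for all $k$, as in Section 4, and that $\gamma<K$. Define
$$n_*=\Big\lfloor\frac{nK-p}{K-1}\Big\rfloor,\qquad\mu_*=\frac{K\mu}{K-\gamma}.$$
Let $\tilde w_k$ be the result of one local update (1), started at $w^*$, using $n_*$ samples from $\mathcal D_k$ and the parameter $\mu_*$. The *fine-tuned loss* is $\mathcal L^{\rm ft}=\frac1K\sum_k\mathcal L_k(\tilde w_k)$.

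**Theorem 5.2 (Product law).** *Suppose Assumption 2.1 holds with $\Sigma_k=\Sigma$ and $\gamma<K$. If $\mu=0$, assume also $\gamma\ne1$. Then*
$$\boxed{\;\mathcal E(w^\infty)\simeq\frac{p}{nK-p}\,\mathcal L^{\rm ft},\qquad\mathcal E(w^{\rm cen})\simeq\frac{p}{nK-p}\,\mathcal L(w^*).\;}$$

**Essence of the proof.** The limiting local models solve one regression problem in $\mathbb R^{Kp}$ that penalizes their disagreement. The $p$ consensus directions are unpenalized and use up $p$ of the $nK$ samples. The remaining samples are shared by $K-1$ copies of a single client's problem, which explains $n_*$. Each sample perturbs the average through its leave-one-out residual under its own client's model, which explains $\mathcal L^{\rm ft}$. See Appendices F and G.

**Corollary 5.3 (Two peaks).** *Suppose Assumption 2.1 holds with $\Sigma_k=\Sigma$, and let $\mu=0$ and $\gamma\notin\{1,K\}$. Then $\mathcal E(w^\infty)\ge V(\gamma)\frac1K\sum_k\nu_k^2-o_{\mathbb P}(1)$, where*
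$$V(\gamma)=\begin{cases}\dfrac{\gamma}{K(1-\gamma)},&\gamma<1,\\[2mm]\dfrac{(K-1)\gamma^2}{K(\gamma-1)(K-\gamma)},&1<\gamma<K,\\[2mm]\dfrac{K}{\gamma-K},&\gamma>K.\end{cases}$$

**Corollary 5.4 (Closed form for the network).** *In Theorem 4.2, let $\sigma$ be increasing, $m=o(d)$ and $\mu=0$. Suppose client $k$ has labels $y=\alpha_k^\top x+\xi$, where $\xi$ is independent centered noise of variance $\nu^2$. Let $\zeta^2=\frac1K\sum_k\|\alpha_k-\bar\alpha\|^2$, where $\bar\alpha$ is the mean of the $\alpha_k$. For $\gamma\notin\{1,K\}$, up to $o_{\mathbb P}(1)$:*

| Width | $\mathcal E(w^\infty)$ | $\mathcal E(w^{\rm cen})$ |
|---|---|---|
| $\gamma<K$ | $\nu^2V(\gamma)$ | $(\nu^2+\zeta^2)\,\gamma/(K-\gamma)$ |
| $\gamma>K$ | $(\nu^2+\zeta^2)V(\gamma)$ | $(\nu^2+\zeta^2)V(\gamma)$ |

*For $\gamma>1$ and every fixed $R\ge1$,*
$$\mathcal E(w^R)\simeq\frac{\nu^2\gamma}{K(\gamma-1)}\int x\Big(\sum_{r<R}(1-x)^r\Big)^2\pi(dx),$$
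*where $\pi$ is the spectral law of the average of $K$ freely independent projections of trace $1/\gamma$.*

### 5.1 Discussion

- **Heterogeneity.** Centralized training treats differences between clients as noise. Local training absorbs the part of those differences that a client can learn. In Corollary 5.4 with $\gamma<K$, $\nu=0$ and fixed $\zeta>0$, the excess risk of FedAvg vanishes and the centralized excess risk does not.
- **Identical clients.** Fine-tuning can then only overfit. For $\mu=0$, the ratio $\mathcal L^{\rm ft}/\mathcal L(w^*)$ is the overfitting coefficient of Zhou et al. (2024). FedAvg is therefore nearly as accurate as pooling exactly when a single client overfits nearly benignly.
- **Width.** With noisy labels, FedAvg fails near $m=n/d$, where centralized training has no singularity.
- **Number of clients.** In Corollary 5.4, the limiting error increases with $K$ while $K<\gamma$, and decays like $1/K$ for $K\gg\gamma$.
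- **Scope.** We do not treat feature learning, a fixed intermediate number of local steps, or $K$ growing with $n$. The centralized benchmark is unregularized.

## 6 Conclusions

We determined how the sample size, the width and the number of clients set the test error of FedAvg with fully trained clients. Below the global interpolation threshold, and for a shared input distribution, local training multiplies the centralized excess risk by the same factor by which fine-tuning multiplies the clients' test loss.

## A Related Work

**Convergence of FedAvg.** Charles & Konečný (2021) describe the fixed points of local methods on quadratics. Theorem 3.1(b) is known (Zhu et al., 2024) and is included for completeness. The disagreement penalty used below is that of Evgeniou & Pontil (2004).

**Generalization of FedAvg.** The branch $\gamma<1$ of $V$ is the one-shot formula of Dobriban & Sheng (2021), and the branch $\gamma>K$ is that of Hastie et al. (2022). Ju et al. (2024) find a peak at $p=n$ in their model. Bai et al. (2021) and Cheng et al. (2021) analyze proximal estimators as the number of tasks diverges. Konobeev et al. (2021) show that such estimators are optimal under a Gaussian random-effects model. Tiomoko et al. (2021) apply random matrix theory to multi-task classification. To our knowledge, Theorems 5.1 and 5.2 are new even for Gaussian features.

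**Networks and tools.** For centralized training, Montanari & Zhong (2022) characterize the tangent model when $md$ exceeds the sample size by a polylogarithmic factor. Adlam & Pennington (2020) find multiple descent across scalings of the width. Our proofs use the leave-one-out method (El Karoui et al., 2013) and the small-ball method (Koltchinskii & Mendelson, 2015).

## B Notation

Constants $c,C>0$ do not depend on $n$ and may change between lines. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $\|\xi\|\le n^\epsilon b$ w.o.p. for every $\epsilon>0$, uniformly over sample indices. Put $\delta=n^{-\min(\epsilon_0,1/2)}$ and $u_k^*=\Sigma_k^{1/2}\theta_k=\mathbb E[yz]$, so that $\|u_k^*\|\le C$. On $\mathbb R^{Kp}$, define
$$\mathbf\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K),\qquad\Pi=\tfrac1K\mathbf 1\mathbf 1^\top\otimes I_p,\qquad\Lambda_t=\mathbf\Sigma^{-1/2}(I-t\Pi)\mathbf\Sigma^{-1/2}.$$

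## C Useful Lemmas: Penalized Regression

This section also allows $K=1$. In the *block* layout, $B_k$ embeds $\mathbb R^p$ as the $k$-th block of $\mathbb R^{Kp}$. In the *pooled* layout, $B_k=I_p$. In both, $E_k=B_kB_k^\top$ satisfies $\sum_kE_k\succeq I$.

For sample $i$ of client $k$, let $a_i=B_kz_i/\sqrt n$ and $b_i=y_i/\sqrt n$. For a deterministic matrix $0\preceq\Lambda\preceq CI$, define
$$\hat u=\arg\min_u\ u^\top\Lambda u+\mu^{-1}\sum_i(b_i-a_i^\top u)^2 .\tag{5}$$
When $\mu=0$, the sum is replaced by the constraints $a_i^\top u=b_i$. We use two conditions.

- **(H1)** W.o.p., $\Lambda+\sum_ia_ia_i^\top\succeq cI$, even after deleting any two samples.
- **(H2)** Either $\mu>0$, or w.o.p. each $a_i$ is at distance at least $c$ from the span of the others.

**Lemma C.1.** *(H2) holds in the block layout if $\gamma>1$, and in the pooled layout if $\gamma>K$. (H1) holds in each of these cases:*

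1. *$\Lambda=\Lambda_t$ with $t<1$ (block), or $\Lambda=\Sigma_1^{-1}$ (pooled);*
2. *$\Lambda=0$, with $\gamma<1$ (block) or $\gamma<K$ (pooled);*
3. *$\Lambda=\Lambda_1$ and $\gamma<K$ (block).*

*Proof.* **Distances.** Let $U$ be a subspace independent of $z$, of codimension at least $\epsilon n$. Assumption 2.1(3), applied to the projection onto $U^\perp$, gives $\operatorname{dist}^2(z,U)\ge\epsilon n/2$ w.o.p. Since $\Sigma_k\succeq cI$, the same bound holds for $\phi$ up to a constant. This proves the claims about (H2).

**Few small eigenvalues.** Set aside $\lceil\tau n\rceil$ samples of each client. Take $\tau>0$ small enough that $\gamma<1-\tau$ or $\gamma<(1-\tau)K$, whichever case 2 or 3 requires. Let $J=\Lambda+\sum a_ia_i^\top$, summed over the remaining samples. We claim that for every $\epsilon>0$ there is $c_\epsilon>0$ such that, w.o.p., $J$ has at most $C\epsilon n$ eigenvalues below $c_\epsilon$. Two facts give this.

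(a) The matrices $\Sigma_k$ and, w.o.p., $X_k^\top X_k/n$ have trace at most $Cn$. So each has at most $\epsilon n$ eigenvalues above $C/\epsilon$.

(b) Take $p-\lceil\epsilon n\rceil$ feature vectors, whitened or not, as the rows of a matrix $Y$. The diagonal entries of $(YY^\top)^{-1}$ are the inverse squared distances from each row to the span of the others. Hence $\operatorname{tr}(YY^\top/n)^{-1}\le Cn/\epsilon$ w.o.p., and $Y^\top Y/n$ has at most $3\epsilon n$ eigenvalues below $\epsilon^2/C$. Adding rows preserves this.

Case 1 follows from (a), and case 2 from (b). In case 3, write $u=(\Sigma_k^{1/2}w_k)_k$ and let $w$ be the mean of the $w_k$. With $X_k$ restricted to the remaining samples,
$$u^\top Ju=\sum_k\big(\|w_k-w\|^2+\|X_kw_k\|^2/n\big).$$
By (a) and (b), on a subspace of codimension $C\epsilon n$,
$$\|u\|^2\le C_\epsilon\sum_k\|w_k\|^2,\qquad\|w\|^2\le\frac{C_\epsilon}n\sum_k\|X_kw\|^2,\qquad\frac1n\|X_k(w_k-w)\|^2\le C_\epsilon\|w_k-w\|^2 .$$
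Together these give $\|u\|^2\le C'_\epsilon u^\top Ju$ on that subspace, which proves the claim.

**No small eigenvalues.** Condition on $J$, and let $\mathcal U$ be the set of unit vectors with $u^\top Ju\le\epsilon c_\epsilon$. Every $u\in\mathcal U$ lies within $\sqrt\epsilon$ of a fixed subspace of dimension at most $C\epsilon n$. Summing over the samples set aside, put
$$\psi(u)=\tfrac1n\sum_i\min(\sqrt n\,|a_i^\top u|,1).$$
Some $k$ has $\|B_k^\top u\|^2\ge1/K$, so the Paley–Zygmund inequality gives $\mathbb E\psi(u)\ge c\tau$. Symmetrization and contraction, with independent signs $\varepsilon_i$, give
$$\mathbb E\sup_{\mathcal U}|\psi-\mathbb E\psi|\le\frac4{\sqrt n}\,\mathbb E\sup_{u\in\mathcal U}\Big|u^\top\sum_i\varepsilon_ia_i\Big|\le C\sqrt\epsilon,$$
because $\sum_i\varepsilon_ia_i$ has covariance at most $KI$.

For small $\epsilon$, the bounded differences inequality now gives $\psi\ge c\tau/2$ on $\mathcal U$ w.o.p. By Cauchy–Schwarz, $\sum_i(a_i^\top u)^2\ge\psi(u)^2/K$. Unit vectors outside $\mathcal U$ are handled by $J$ itself. The argument is unchanged if two samples are deleted, and a union bound proves (H1). □

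**Lemma C.2.** *Assume (H1) and (H2). There are deterministic $s_k\in[c,C]$ such that*
$$s_k=\mu+\tfrac1n\operatorname{tr}(E_k\bar G)+o(1),\qquad\text{where }\ \bar G=\Big(\Lambda+\sum_lE_l/s_l\Big)^{-1}.\tag{6}$$
*Put $\bar u=\bar G\sum_kB_ku_k^*/s_k$. Let primes refer to a second penalty $\Lambda'$ satisfying the same conditions on the same data, and put*
$$\hat\rho_k=\nu_k^2+\langle B_k^\top\hat u-u_k^*,\,B_k^\top\hat u'-u_k^*\rangle .$$
*For deterministic matrices $A,A'$ and a deterministic vector $h$, all of bounded norm,*
$$\langle A\hat u-h,A'\hat u'-h\rangle\simeq\langle A\bar u-h,A'\bar u'-h\rangle+\sum_k\frac{\hat\rho_k}{ns_ks_k'}\langle A\bar GB_k,A'\bar G'B_k\rangle_F .\tag{7}$$

*Proof.* **Step 1: identities.** Let $G=(\Lambda+\mu^{-1}\sum_ia_ia_i^\top)^{-1}$. At $\mu=0$, take the limit, which is the inverse of the compression of $\Lambda$ to $\{a_i\}^\perp$. Subscripts $i$ and $ij$ on $G$ and $\hat u$ indicate deleted samples. Put
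$$\hat s_i=\mu+a_i^\top G_ia_i,\qquad r_i=b_i-a_i^\top\hat u_i .$$
By (H1), the norms of $G,G_i,G_{ij}$ are at most $C$ w.o.p. Also $\|a_i\|\le C$ w.o.p. If $\mu=0$, then $G_i$ dominates $1/C$ times the projection onto $\{a_j:j\ne i\}^\perp$. So (H2) gives $c\le\hat s_i\le C$ w.o.p.

The Sherman–Morrison formula and the normal equations give
$$G=G_i-\frac{G_ia_ia_i^\top G_i}{\hat s_i},\qquad\hat u=\hat u_i+\frac{G_ia_ir_i}{\hat s_i},\tag{8}$$
$$\Lambda G+\sum_i\frac{a_ia_i^\top G_i}{\hat s_i}=I,\qquad\Lambda\hat u=\sum_i\frac{a_ir_i}{\hat s_i}.\tag{9}$$
These extend to $\mu=0$ by continuity.

**Step 2: $\|\hat u\|\le C$ w.o.p.** We have $\|b\|\le C$ w.o.p. If $\mu>0$, compare with $u=0$ in (5) and apply (H1).

If $\mu=0$, then by (H1) it suffices to bound the norm of some interpolant. Let $g_i$ be the minimum Euclidean norm interpolant of the first $i$ samples. Pythagoras and (H2) give
$$1+\|g_i\|^2\le(1+\|g_{i-1}\|^2)(1+C\chi_i/n),\qquad\chi_i=\frac{n(b_i-a_i^\top g_{i-1})^2}{1+\|g_{i-1}\|^2}.$$
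Every conditional moment of $\chi_i$ given the earlier samples is bounded. Burkholder's inequality gives $\sum_i\chi_i\le Cn$ w.o.p., which proves the bound.

The same argument bounds $\hat u_i$ and $\hat u_{ij}$. Independence and (8) then give
$$r_i\prec n^{-1/2},\qquad\hat u-\hat u_i\prec n^{-1/2},\qquad\hat u_i-\hat u_{ij}\prec n^{-1/2}.$$

From now on, replace each of $G,G_i,G_{ij},\hat u,\hat u_i,\hat u_{ij}$ by zero if it is undefined or has norm above $n$. This preserves independence and changes nothing w.o.p. The variables whose expectations we take then have polynomially bounded moments, so their $\prec$ bounds pass to moments. Burkholder's inequality also gives the following rule.

(★) If deleting any one sample changes such a variable by $O_\prec(1/n)$, then the variable is within $O_\prec(n^{-1/2})$ of its mean.

**Step 3: the scalars.** Set $s_k=\mu+\frac1n\mathbb E\operatorname{tr}(E_kG)$. By (8), (★) and Assumption 2.1(3), $\hat s_i-s_k\prec\delta$ for every sample $i$ of client $k$. Thus $s_k\in[c,C]$ and $\|\bar G\|\le C$.

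Multiply the first identity in (9) on the left by $E_k\bar G$ and take $\frac1n\operatorname{tr}$. For sample $i$ of client $l$,
$$a_i^\top G_iE_k\bar Ga_i=\tfrac1n\operatorname{tr}(E_k\bar GE_lG)+O_\prec(\delta).$$
Up to $O_\prec(\delta)$, the left side is therefore
$$\tfrac1n\operatorname{tr}\Big(E_k\bar G\Big(\Lambda+\sum_lE_l/s_l\Big)G\Big)=\tfrac1n\operatorname{tr}(E_kG).$$
The right side is $\frac1n\operatorname{tr}(E_k\bar G)$. This proves (6).

**Step 4: expansion.** Let $\mathbb E_i$ integrate over sample $i$, belonging to client $k$. Then $\mathbb E_i[a_ir_i]=(B_ku_k^*-E_k\hat u_i)/n$. Define
$$\xi_i=(a_ir_i-\mathbb E_i[a_ir_i])/s_k .$$
The matrix Chernoff bound gives $\sum_ia_ia_i^\top\prec1$. Replacing $\hat s_i$ by $s_k$ in the second identity of (9) therefore costs $O_\prec(\delta)$. So does replacing $\hat u_i$ by $\hat u$ in the conditional means. Rearranging,
$$\hat u=\bar u+\bar G\sum_i\xi_i+O_\prec(\delta).\tag{10}$$

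**Step 5: second moments.** Let $M=\bar GA^\top A'\bar G'$. Since $s_k\xi_i=a_ir_i+O_\prec(1/n)$, Assumption 2.1(3) gives
$$\mathbb E\,\xi_i^\top M\xi_i'=\frac{\operatorname{tr}(E_kM)}{ns_ks_k'}\,\mathbb E[r_ir_i']+O_\prec(\delta/n).$$
The residual $y-z^\top u_k^*$ is uncorrelated with $z$, so $n\,\mathbb E[r_ir_i']=\mathbb E\hat\rho_k+O_\prec(\delta)$.

For $i\ne j$, define $\xi_{i,j}$ like $\xi_i$, but with $\hat u_{ij}$ in place of $\hat u_i$. It does not depend on sample $j$, and $\mathbb E_i\xi_i=\mathbb E_i\xi_{i,j}=0$. Hence
$$\mathbb E\,\xi_i^\top M\xi_j'=\mathbb E\,(\xi_i-\xi_{i,j})^\top M(\xi_j'-\xi_{j,i}').$$
The vector $\hat u_i-\hat u_{ij}$ is independent of $a_i$, so
$$s_k(\xi_i-\xi_{i,j})=-(a_ia_i^\top-E_k/n)(\hat u_i-\hat u_{ij})=\lambda_{ij}a_i+O_\prec(n^{-3/2})$$
for a scalar $\lambda_{ij}\prec1/n$. Also $a_i^\top Ma_j\prec n^{-1/2}$. Each cross term is thus $O_\prec(n^{-5/2})$, and their sum vanishes in the limit. With (10), this proves (7) in expectation.

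Finally, $(A'\hat u_i'-h)^\top AG_ia_i\prec n^{-1/2}$ by independence, and likewise with the primes exchanged. By (8), deleting sample $i$ changes the left side of (7) by $O_\prec(1/n)$. The same holds for $\hat\rho_k$. Applying (★) completes the proof. □

## D Proof of Theorem 3.1

One round is an affine map $\mathcal T$ with linear part $I-\bar P$, where
$$\bar P=\tfrac1K\sum_kP_k,\qquad P_k=X_k^\top(X_kX_k^\top+n\mu I)^+X_k,\qquad0\preceq P_k\preceq I .$$

(a) The variational formula for $P_k$ gives
$$K\max(\mu,1)\,w^\top\bar Pw\ge\min_{w_1,\dots,w_K}\sum_k\big(\|w_k-w\|^2+\|X_kw_k\|^2/n\big).$$
Replacing $w$ by the mean of the $w_k$ can only decrease the sum. By Lemma C.1(3) and $\Sigma_k\succeq cI$, the sum is therefore at least $c\sum_k\|w_k\|^2$. It is also at least $\sum_k\|w_k-w\|^2$. Averaging the two bounds gives $\bar P\succeq c_0I$.

(b) By the distance bound in Lemma C.1, the pooled rows are linearly independent w.o.p. So $w^{\rm cen}$ interpolates and is a fixed point of $\mathcal T$. It lies, with all iterates, in the pooled row space, on which $\bar P$ is positive definite. □

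## E Proof of Theorem 4.2

Absorb the signs $v_j$ into $w$, and let $W$ have rows $\omega_j$. Standard Gaussian bounds show that, with probability tending to one,
$$\max_j\big|\|\omega_j\|-1\big|\le d^{-1/3},\qquad\max_{j\ne l}|\omega_j^\top\omega_l|\le d^{-1/3},\qquad\|W\|^2\le C(1+m/d).$$
We use two facts about smooth functions of a standard Gaussian vector. The first is the Hermite expansion $\|h\|_{L^2}^2=\sum_\ell\|\mathbb E\nabla^\ell h\|^2/\ell!$. The second is the Poincaré inequality $\|F-\mathbb EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$ for tensor-valued $F$, with Frobenius norms (Pisier, 1986).

Write $h=w^\top\phi=\sum_jh_j$, where $h_j(x)=\sigma'(\omega_j^\top x)\,w_{(j)}^\top x$. Then
$$\nabla^\ell h_j=\sigma^{(\ell+1)}(\omega_j^\top x)(w_{(j)}^\top x)\,\omega_j^{\otimes\ell}+\ell\,\sigma^{(\ell)}(\omega_j^\top x)\operatorname{Sym}\big(w_{(j)}\otimes\omega_j^{\otimes(\ell-1)}\big).$$
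With $\tau_j=|w_{(j)}^\top x|+\|w_{(j)}\|$, it follows that for $j\ne l$,
$$|\langle\nabla^\ell h_j,\nabla^\ell h_l\rangle|\le C_\ell\,d^{-(\ell-2)/3}\tau_j\tau_l .\tag{11}$$
The tensors $\mathbb E\nabla^\ell h_j$ satisfy the same bound with $\|w_{(j)}\|$ in place of $\tau_j$. Fix $\ell_0>3a+2$, so that $md^{-(\ell-2)/3}\to0$ for all $\ell\ge\ell_0$.

**Part 1.** Clearly $\operatorname{tr}\Sigma\le Cmd$. For the lower bound, first suppose $\|\omega_j\|=1$. Put $g=\omega_j^\top x$ and split $w_{(j)}=w^\perp+\lambda\omega_j$. Then
$$h_j=\sigma'(g)\,x^\top w^\perp+\lambda g\sigma'(g),$$
and the two terms are orthogonal in each Hermite degree. Since $\sigma'$ is bounded and nonconstant, neither $\sigma'(g)$ nor $g\sigma'(g)$ is a polynomial. So for some fixed $\ell_1$,
$$\sum_{\ell=\ell_0}^{\ell_1}\|\mathbb E\nabla^\ell h_j\|^2/\ell!\ge c\|w_{(j)}\|^2 .$$
By continuity, this persists when $\|\omega_j\|=1+o(1)$. By (11), the cross terms in these degrees total $o(\|w\|^2)$. Thus $w^\top\Sigma w=\|h\|_{L^2}^2\ge c\|w\|^2$.

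**Part 2.** By (11), $\|\nabla^{\ell_0}h\|^2\le C\sum_j\tau_j^2$ pointwise, so $\|\nabla^{\ell_0}h\|_{L^q}\le C_q\|w\|$. Applying the Poincaré inequality $\ell_0$ times and then Part 1,
$$\|h\|_{L^q}\le C_q\Big(\sum_{\ell<\ell_0}\|\mathbb E\nabla^\ell h\|+\|w\|\Big)\le C_q'\|h\|_{L^2}.$$

**Part 3.** Write $z^\top Az=\phi^\top\tilde A\phi$, where $\|\tilde A\|\le C\|A\|$ by Part 1. We have $\|\phi\|\le C\sqrt m\|x\|$, and the Jacobian of $\phi$ has operator norm at most $C(\|W\|\|x\|+\sqrt m)$. The Poincaré inequality gives
$$\|z^\top Az-\operatorname{tr}A\|_{L^q}\le C_q\|A\|\sqrt{md(m+d)}=C_q\|A\|\,p\sqrt{1/m+1/d}.$$
Both $m$ and $d$ are at least a fixed power of $p$, which finishes the proof. □

## F Proof of Theorem 5.1

**Lifting.** Take the block layout with $\Lambda=\Lambda_t$. Lemma C.1 gives (H1) and (H2). Write $\hat u=(\Sigma_k^{1/2}\hat w_k)_k$ and $\hat w(t)=\frac tK\sum_k\hat w_k$.

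The gradient of the penalty with respect to $\hat w_k$ is $2(\hat w_k-\hat w(t))$. So the optimality conditions say that $\hat w_k$ is the update (1) started at $\hat w(t)$. Therefore $\hat w(t)=t\,\mathcal T(\hat w(t))$. This equation has a unique solution, by Theorem 3.1 when $t=1$. Hence
$$\hat w(t)=(1-t)\sum_{R\ge0}t^Rw^R\quad(t<1),\qquad\hat w(1)=w^\infty.\tag{12}$$

The Woodbury identity shows that $\bar G$ has blocks $\Sigma_k^{1/2}\Gamma_{kl}\Sigma_l^{1/2}$, and that $\frac tK\sum_k\Gamma_{kl}=HS_l$. Since $S_l\Sigma_l/s_l=Q_l$, the $k$-th block of $\bar u$ is $\Sigma_k^{1/2}(\theta_k+S_k(\bar w-\theta_k))$. Three consequences follow.

- Equation (6) is (2), up to $o(1)$.
- Equation (7) with $A=A'=B_k^\top$ and $h=u_k^*$ says that $\hat\rho$ solves (3), up to $o_{\mathbb P}(1)$.
- The map $\hat u\mapsto\Sigma_k^{1/2}\hat w(t)$ is bounded by Assumption 2.1(1). Using it in (7) expresses $\nu_k^2+\langle\hat w(t)-\theta_k,\hat w(t')-\theta_k\rangle_k$ as the right side of (4), with $\hat\rho$ in place of $\rho$.

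**Stability.** We now pass from approximate to exact solutions. Put $x_k=-\log s_k$ and $D=\sum_ke^{x_k}E_k$, and define
$$\Psi(x)=\tfrac1n\log\det(\Lambda+D)+\sum_k(\mu e^{x_k}-x_k).$$
Let $\tilde\Lambda=D^{-1/2}\Lambda D^{-1/2}$ and $Y=(I+\tilde\Lambda)^{-1}$, with blocks $Y_{kl}$. Then
$$\partial_k\Psi=\tfrac1n\operatorname{tr}Y_{kk}+\tfrac\mu{s_k}-1,\qquad\partial_k\partial_l\Psi=\mathbf 1_{k=l}\big(\tfrac1n\operatorname{tr}Y_{kk}+\tfrac\mu{s_k}\big)-\tfrac1n\|Y_{kl}\|_F^2 .$$
So (2) is the equation $\nabla\Psi=0$.

We have $\operatorname{tr}(E_k\Lambda)\ge\frac12\operatorname{tr}\Sigma_k^{-1}\ge p^2/(2\operatorname{tr}\Sigma_k)\ge cn$. For $x$ in any bounded set, it follows that
$$\operatorname{tr}Y_{kk}-\sum_l\|Y_{kl}\|_F^2=\operatorname{tr}\big(E_k(Y-Y^2)\big)\ge\frac{\operatorname{tr}(E_k\tilde\Lambda)}{(1+\|\tilde\Lambda\|)^2}\ge cn.\tag{13}$$
The Hessian is thus diagonally dominant. So $\Psi$ is strictly convex, and strongly convex on bounded sets uniformly in $n$. Lemma C.2 supplies a bounded point where $\nabla\Psi=o(1)$. Hence $\Psi$ has a unique critical point, within $o(1)$ of that point.

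In the unknowns $\rho_k/\sqrt{s_ks_k'}$, the coefficients on the right of (3) are $\frac1n\langle Y_{kl},Y_{kl}'\rangle_F$. At the critical point $\operatorname{tr}Y_{kk}\le n$. By (13) and Cauchy–Schwarz, the absolute row sums are at most $1-c$. So (3) is uniformly invertible. All formulas are uniformly Lipschitz in $s\in[c,C]^K$, because $\|\bar G\|\le C$. We conclude that
$$\nu_k^2+\langle\hat w(t)-\theta_k,\hat w(t')-\theta_k\rangle_k\simeq\mathcal F_k(t,t').\tag{14}$$
Taking $t=t'=1$ proves (b).

**Finite rounds.** The matrix $\Lambda_t$ is affine in $t$ with bounded coefficients. By (13) and the analytic implicit function theorem, $\mathcal F_k$ is analytic and uniformly bounded on a complex polydisc around $(0,0)$ whose radius does not depend on $n$.

In whitened coordinates, the client updates form the map $u\mapsto\hat u+G\Lambda_0u$, with $\hat u$ and $G$ taken at $t=0$. Both are bounded w.o.p., so $\|w^R\|_k\le C^R$ for all $R$. By (12), the left side of (14), extended bilinearly, is also analytic and bounded w.o.p. on a fixed polydisc.

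Every subsequence has a further subsequence along which these bounds, and (14) at all small positive rational pairs, hold almost surely. By Vitali's theorem, the Taylor coefficients of the two sides differ by $o_{\mathbb P}(1)$. Dividing by $(1-t)(1-t')$ and using (12) proves (a). □

## G Proofs of Theorem 5.2 and Its Corollaries

Here $w^*=\frac1K\sum_k\theta_k$. Write $N=nK$, $\bar\nu^2=\frac1K\sum_k\nu_k^2$ and $\|w\|_\Sigma^2=w^\top\Sigma w$.

### G.1 Proof of Theorem 5.2

**FedAvg, when $\mu>0$ or $\gamma>1$.** Take $t=t'=1$. By symmetry and uniqueness, all $s_k$ equal one value $s$. Then $H=Q^{-1}/K$ and $\bar w=w^*$, and
$$\Sigma\Gamma_{kl}/s=\mathbf 1_{k=l}Q+S/K,\qquad\Sigma HS/s=I/K .$$
Equation (2) reads $n(1-\mu/s)=\operatorname{tr}Q+(p-\operatorname{tr}Q)/K$. Rearranged, it is
$$\operatorname{tr}Q=n_*(1-\mu_*/s)+o(n).\tag{15}$$
Let $\rho$ be the mean of the $\rho_k$, and put
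$$\mathcal B=\bar\nu^2+\tfrac1K\sum_k\|S(\theta_k-w^*)\|_\Sigma^2 .$$
Averaging (3) and (4) over $k$ gives
$$\rho=\mathcal B+\frac\rho N\big(p+(K-1)\operatorname{tr}Q^2\big),\qquad\mathcal E(w^\infty)\simeq\frac pN\rho .$$
Therefore
$$\mathcal E(w^\infty)\simeq\frac p{N-p}\cdot\frac{\mathcal B}{1-\operatorname{tr}Q^2/n_*}.\tag{16}$$

**Fine-tuning.** Apply Lemma C.2 to one client with $n_*$ samples, parameter $\mu_*$, penalty $\Sigma^{-1}$ and labels $y-\phi^\top w^*$. Its hypotheses hold by Lemma C.1, since $\gamma>1$ implies $\lim p/n_*>1$.

Now $\bar G=sQ$, so (6) is (15). The stability argument of Appendix F shows that the two values of $s$ agree up to $o(1)$. Equation (7) gives
$$\mathcal L_k(\tilde w_k)\simeq\nu_k^2+\|S(\theta_k-w^*)\|_\Sigma^2+\mathcal L_k(\tilde w_k)\operatorname{tr}Q^2/n_* .$$
By (13), $1-\operatorname{tr}Q^2/n_*\ge c$. So the last factor in (16) is $\simeq\mathcal L^{\rm ft}$.

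**FedAvg, when $\mu=0$ and $\gamma<1$.** Every client returns its own least-squares solution. These solve (5) in the block layout with $\Lambda=0$ and any positive parameter. Equation (7) gives $\hat\rho_k\simeq\nu_k^2/(1-\gamma)$ and
$$\mathcal E(w^\infty)\simeq\frac{\gamma\bar\nu^2}{K(1-\gamma)}.$$
The same computation with $n_*$ samples gives $\mathcal L^{\rm ft}\simeq\bar\nu^2(K-\gamma)/(K(1-\gamma))$. The product law follows.

**Centralized training.** In the pooled layout with $\Lambda=0$, all $s_k$ equal one value $s$. We get $\bar G=(s/K)I$ and $\bar u=\Sigma^{1/2}w^*$. Equation (7) gives
$$\mathcal E(w^{\rm cen})\simeq\frac pN\big(\mathcal L(w^*)+\mathcal E(w^{\rm cen})\big),$$
which is the second formula of the theorem. □

### G.2 Proof of Corollary 5.3

The case $\gamma<1$ was computed above. For $1<\gamma<K$, use (16) with $\mathcal B\ge\bar\nu^2$. By (15) and $\operatorname{tr}Q^2\ge(\operatorname{tr}Q)^2/p$,
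$$1-\frac{\operatorname{tr}Q^2}{n_*}\le1-\frac{n_*}p+o(1)=\frac{K(\gamma-1)}{(K-1)\gamma}+o(1).$$

For $\gamma>K$, use Theorem 3.1(b) and the pooled layout with $\Lambda=\Sigma^{-1}$ and $\mu=0$. Put $Q=\Sigma(\Sigma+(s/K)I)^{-1}$ and $S=I-Q$. Then (6) gives $\operatorname{tr}Q=N+o(n)$, and $\operatorname{tr}(Q-Q^2)\ge cn$ as in (13). Equation (7) yields
$$\mathcal L(w^\infty)\simeq\frac{\mathcal L(w^*)+\|Sw^*\|_\Sigma^2}{1-\operatorname{tr}Q^2/N}.\tag{17}$$
The denominator is at most $1-K/\gamma+o(1)$, and $\mathcal L(w^*)\ge\bar\nu^2$. □

### G.3 Proof of Corollary 5.4

Absorb the signs $v_j$ as before, and let $g\sim\mathcal N(0,1)$.

**The bias vanishes.** Let $\vartheta_k\in\mathbb R^{md}$ have every block equal to $\alpha_k/(m\,\mathbb E\sigma'(g))$. Then $\|\vartheta_k\|\to0$. The function $\frac1m\sum_j\sigma'(\omega_j^\top x)$ has mean $\mathbb E\sigma'(g)+o(1)$ and Lipschitz constant at most $C\|W\|/\sqrt m\to0$. So $\vartheta_k^\top\phi-\alpha_k^\top x\to0$ in $L^2$.

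Consequently $\nu_k^2\simeq\nu^2$ and $\mathcal L(w^*)\simeq\nu^2+\zeta^2$. Moreover,
$$\|S\theta_k\|_\Sigma\le\|\theta_k-\vartheta_k\|_\Sigma+C\|\vartheta_k\|\to0 .$$

**The spectrum is flat.** Restrict every block of $w$ to $\ker W$. This subspace has codimension $m^2=o(p)$, and the compression of $\Sigma$ to it is
$$\big(\mathbb E[\sigma'(\omega_j^\top x)\sigma'(\omega_l^\top x)]\big)_{j,l}\otimes I .$$
After subtracting the rank-one product of the means, the first factor has diagonal entries $\operatorname{Var}\sigma'(g)+o(1)$ and off-diagonal entries $O(|\omega_j^\top\omega_l|)$. The squares of the latter sum to $O_{\mathbb P}(m^2/d)=o_{\mathbb P}(m)$.

By interlacing, the spectral law of $\Sigma$ tends to a point mass at $\operatorname{Var}\sigma'(g)>0$. Hence $\operatorname{tr}Q^2=(\operatorname{tr}Q)^2/p+o_{\mathbb P}(n)$. The table follows from Appendix G.1 and (17).

**Finite rounds.** For $t<1$,
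$$\bar w=tw^*-t(1-t)(I-tS)^{-1}Sw^*,$$
so $\|\bar w-tw^*\|_\Sigma\to0$. The inner product in (3) vanishes in the limit. The normalized traces in (2)–(4) depend asymptotically only on the limiting spectral law of $\Sigma$. Thus
$$\mathcal F_k(t,t')\simeq\langle tw^*-\theta_k,\,t'w^*-\theta_k\rangle_k+\mathcal F^{\rm iso}(t,t'),$$
where $\mathcal F^{\rm iso}$ corresponds to isotropic Gaussian features and pure-noise labels. By Vitali's theorem and Theorem 5.1(a), $\mathcal E(w^R)$ has the same limit in both models for $R\ge1$.

In the Gaussian model, rescale so that $\Sigma=I$, and put $q_R(x)=\sum_{r<R}(1-x)^r$. Then $w^R=q_R(\bar P)\frac1K\sum_kX_k^+y_k$. Rotation invariance and the inverse Wishart mean give $\mathbb E[(X_k^\top X_k)^+\mid P_k]=P_k/(p-n-1)$. Therefore
$$\mathbb E\|w^R\|^2=\frac{\nu^2}{K(p-n-1)}\,\mathbb E\operatorname{tr}\big(\bar P\,q_R(\bar P)^2\big).$$
The $P_k$ are independent uniformly rotated projections, so they are asymptotically free (Voiculescu, 1991). The right side thus tends to the stated expression. The norms $\|X_k^+y_k\|$ have bounded fourth moments, so the limit in expectation equals the limit in probability. □
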